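# A direct proof of the tube theorem for geometric support vector regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi and Bennett construct a regression function by shifting the reduced convex hull of the data up and down by $\varepsilon$ and bisecting the closest points of the two copies. Their main theorem says that the hull lies in a tube about the bisecting plane, of explicit half-width $\hat\varepsilon<\varepsilon$. We prove this in a few lines, with no auxiliary lemma. Up to a common factor, the gaps between a point and the two edges of the tube are directional derivatives of the objective, so at a minimum neither is negative. The proof holds for any convex set in any inner product space, and covers the hard, soft and kernel cases at once. The criterion for existence of a hard tube, previously obtained from Gale's theorem, becomes a corollary.

*Keywords:* Support vector regression; Reduced convex hulls; Nearest points; Kernel methods

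## 1. Introduction

A support vector classifier can be found by bisecting the shortest segment between the convex hulls of two classes. When the classes overlap, the hulls are first reduced by capping the weight of each point [2,6]. Bi and Bennett [4,5] carried this picture over to support vector regression (SVR). Their two classes are copies of the data with the response raised and lowered by $\varepsilon$. The method is called H-SVR for convex hulls and RH-SVR for reduced convex hulls.

The result that justifies the method is Theorem 5 of [5]: the bisecting plane is the graph of a function that fits the whole reduced hull to within $\hat\varepsilon<\varepsilon$. The simplest earlier proof we know is the one given there. It quotes a projection lemma from [1], derives a separation theorem for two convex sets, and invokes the Karush–Kuhn–Tucker (KKT) conditions to identify the normal. The two separating inequalities are subtracted to show that the plane is not vertical, and then rescaled and recentered to give a tube. The argument is repeated for kernels. Existence of hard tubes is treated separately, by Gale's theorem of the alternative.

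We work with the single unshifted hull and never pass through the classification problem. The contributions are as follows:

- The tube theorem is proved at full strength from one inequality, which gives both the width of the tube and the fact that the plane is not vertical.
- The existence criterion for hard tubes, the solution of the primal H-SVR problem and the kernel formulas are deduced without theorems of the alternative or duality theorems.
- The tube property is shown to characterize the optimum, and the number of points outside the tube is bounded without complementarity.

Our only tool is to slide a point along a segment and differentiate. This device is classical. It underlies the projection lemma [1], Gilbert's algorithm [7], and the nearest-point algorithms of [8] and [5, Section 8]. The simplification comes from reading the derivatives directly as regression residuals.

Section 2 fixes notation, and Section 3 contains the whole proof of the main theorem. Sections 4–6 draw the consequences for hard tubes, kernels and training errors. Section 7 concludes.

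## 2. What does RH-SVR compute?

Let $\mathbf z_i=(\mathbf x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,\ell$, be the data. Write $\mathbf X$ for the matrix with rows $\mathbf x_i'$, $\mathbf y$ for the vector of responses, $\mathbf e$ for the vector of ones, and $\mathbf h=(\mathbf 0,1)$ for the vertical unit vector. A prime denotes transposition. A plane $y=\mathbf w'\mathbf x+b$ gives an *$\varepsilon$-tube about a set* if $|y-\mathbf w'\mathbf x-b|\le\varepsilon$ on that set.

For $D\ge1/\ell$, the reduced convex hull of the data is

$$
\mathscr S=\Big\{\sum_i s_i\mathbf z_i \;\Big|\; \sum_i s_i=1,\ 0\le s_i\le D\Big\}. \tag{1}
$$

It is nonempty, compact and convex. A tube about $\mathscr S$ is called *soft*. For $D=1$ the set $\mathscr S$ is the ordinary convex hull, and the tube is called *hard*.

Given $\varepsilon>0$, RH-SVR finds closest points $\mathbf p+\varepsilon\mathbf h$ and $\mathbf q-\varepsilon\mathbf h$ of the two shifted copies of $\mathscr S$. That is, it solves

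$$
\min_{\mathbf p,\mathbf q\in\mathscr S}\ \tfrac12\|\mathbf p-\mathbf q+2\varepsilon\mathbf h\|^2. \tag{2}
$$

It returns the bisecting plane $\hat{\mathbf w}'\mathbf x+\hat\delta y-\hat b=0$, where

$$
(\hat{\mathbf w},\hat\delta)=\mathbf a=\mathbf p-\mathbf q+2\varepsilon\mathbf h,
\qquad
\hat b=\tfrac12\mathbf a'(\mathbf p+\mathbf q). \tag{3}
$$

With $\mathbf p=\sum\hat u_i\mathbf z_i$ and $\mathbf q=\sum\hat v_i\mathbf z_i$, these are exactly the definitions in [5, Theorem 5]. That statement also uses the thresholds $\tilde\alpha=\mathbf a'(\mathbf p+\varepsilon\mathbf h)$ and $\tilde\beta=\mathbf a'(\mathbf q-\varepsilon\mathbf h)$, but only through their difference $\tilde\alpha-\tilde\beta=\|\mathbf a\|^2$. The standing assumption in [5] is that the shifted copies are strictly separable. We need only its consequence $\mathbf a\ne\mathbf 0$, without which (3) defines no plane.

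## 3. Constructing the tube

**Theorem 1** (Tube theorem; Bi and Bennett [5, Theorem 5]). *Let $\varepsilon>0$, let $\mathscr S$ be convex, and let $(\mathbf p,\mathbf q)$ solve (2) with $\mathbf a\neq\mathbf 0$. Then $\hat\delta>0$, and every $(\mathbf x,y)\in\mathscr S$ satisfies*

$$
|y-\bar{\mathbf w}'\mathbf x-\bar b|\ \le\ \hat\varepsilon:=\varepsilon-\frac{\|\mathbf a\|^2}{2\hat\delta}\ <\ \varepsilon, \tag{4}
$$

*where $\bar{\mathbf w}=-\hat{\mathbf w}/\hat\delta$ and $\bar b=\hat b/\hat\delta$.*

**Proof.** Fix $\mathbf z=(\mathbf x,y)\in\mathscr S$, and put $g=\mathbf a'\mathbf z-\hat b$ and $\gamma=\frac12\mathbf a'(\mathbf q-\mathbf p)$. Slide either $\mathbf p$ to $\mathbf p+t(\mathbf z-\mathbf p)$, or $\mathbf q$ to $\mathbf q+t(\mathbf z-\mathbf q)$. The derivatives of the objective at $t=0$ are, respectively,

$$
\mathbf a'(\mathbf z-\mathbf p)=\gamma+g,
\qquad
\mathbf a'(\mathbf q-\mathbf z)=\gamma-g. \tag{5}
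$$

Both moves stay in $\mathscr S$ for $0\le t\le1$, so by minimality both derivatives are nonnegative. Since $\mathbf q-\mathbf p=2\varepsilon\mathbf h-\mathbf a$, this gives

$$
|g|\ \le\ \gamma=\varepsilon\hat\delta-\tfrac12\|\mathbf a\|^2\ <\ \varepsilon\hat\delta .
$$

Hence $\hat\delta>0$, and dividing by $\hat\delta$ gives (4), because $g/\hat\delta=y-\bar{\mathbf w}'\mathbf x-\bar b$. □

The proof uses neither the form (1) of $\mathscr S$ nor the dimension. It holds word for word with $\mathbb R^n$ replaced by any real inner product space.

## 4. Recovering the hard tube results

In this section $D=1$. We first decide when a hard tube exists. As in the classical nearest-point proofs of Farkas' lemma, the construction itself supplies the difficult direction.

**Corollary 2** (Existence of a hard tube; [5, Theorem 2]). *For $\varepsilon>0$, a hard $\varepsilon$-tube exists exactly when no pair $\mathbf u,\mathbf v\ge\mathbf 0$ satisfies*

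$$
\mathbf e'\mathbf u=\mathbf e'\mathbf v=1,\qquad
\mathbf X'\mathbf u=\mathbf X'\mathbf v,\qquad
(\mathbf y+\varepsilon\mathbf e)'\mathbf u<(\mathbf y-\varepsilon\mathbf e)'\mathbf v. \tag{6}
$$

**Proof.** System (6) says that $\mathscr S$ contains a vertical segment longer than $2\varepsilon$. No $\varepsilon$-tube contains such a segment.

Conversely, suppose there is no such segment, and let $\eta>\varepsilon$. Then $\mathbf p-\mathbf q+2\eta\mathbf h\ne\mathbf 0$ for all $\mathbf p,\mathbf q\in\mathscr S$. Problem (2) with shift $\eta$ has a solution by compactness, so Theorem 1 gives a hard $\eta$-tube. As $\eta>\varepsilon$ was arbitrary, the maximum-norm distance from $\mathbf y$ to the subspace $\{\mathbf X\mathbf w+b\mathbf e\}$ of $\mathbb R^\ell$ is at most $\varepsilon$. The subspace is closed, so this distance is attained. □

Corollary 3 of [5] restates existence as separability of the shifted hulls. Indeed, a plane $\mathbf w'\mathbf x+\delta y=b$, suitably oriented, separates them exactly when $|\mathbf w'\mathbf x_i+\delta y_i-b|\le\varepsilon\delta$ for all $i$. For $\delta>0$ this is a hard tube. The only other possibility is $\delta=0$, a vertical plane containing all the data, and this must not be counted as separation. For example, the points $(0,\pm1)$ lie on the line $x=0$ and admit no $\frac12$-tube.

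Theorem 4 of [5] is the case $D=1$ of Theorem 1, except that it expresses $\hat\varepsilon$ through the optimal thresholds $\hat\alpha,\hat\beta$ of the primal problem

$$
\begin{aligned}
\min_{\mathbf n,\alpha,\beta}\quad&\tfrac12\|\mathbf n\|^2-(\alpha-\beta)\\
\text{s.t.}\quad&\mathbf n'(\mathbf z_i+\varepsilon\mathbf h)\ge\alpha,\quad
\mathbf n'(\mathbf z_i-\varepsilon\mathbf h)\le\beta,\quad i=1,\dots,\ell .
\end{aligned} \tag{7}
$$

Completing a square shows that the two expressions agree.

**Corollary 3** (Primal solution). *For $D=1$, under the hypotheses of Theorem 1, the unique solution of (7) is $(\mathbf a,\tilde\alpha,\tilde\beta)$.*

**Proof.** This triple is feasible because the quantities (5) are nonnegative at each $\mathbf z_i$. Its objective value is $-\frac12\|\mathbf a\|^2$. For any feasible triple, averaging the constraints with weights $\hat{\mathbf u}$ and $\hat{\mathbf v}$ gives $\alpha\le\mathbf n'(\mathbf p+\varepsilon\mathbf h)$ and $\beta\ge\mathbf n'(\mathbf q-\varepsilon\mathbf h)$. The objective is therefore at least

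$$
\tfrac12\|\mathbf n\|^2-\mathbf n'\mathbf a=\tfrac12\|\mathbf n-\mathbf a\|^2-\tfrac12\|\mathbf a\|^2 .
$$

It can equal $-\frac12\|\mathbf a\|^2$ only if $\mathbf n=\mathbf a$, $\alpha=\tilde\alpha$ and $\beta=\tilde\beta$. □

## 5. Kernelizing the construction

Let $k(\mathbf x,\tilde{\mathbf x})=\Phi(\mathbf x)'\Phi(\tilde{\mathbf x})$ be a kernel, with Gram matrix $\mathbf K$ on the data. Kernel RH-SVR is problem (2) for the points $\mathbf z_i=(\Phi(\mathbf x_i),y_i)$. Theorem 1 already applies, and it remains only to write its conclusion in terms of $\mathbf K$.

**Corollary 4** (Tube in feature space; [5, Theorem 6]). *Let $\hat{\mathbf u},\hat{\mathbf v}$ be optimal weights, with $\mathbf a\ne\mathbf 0$. Then $\hat\delta=(\hat{\mathbf u}-\hat{\mathbf v})'\mathbf y+2\varepsilon>0$, and*

$$
f(\mathbf x)=\frac1{\hat\delta}\sum_i(\hat v_i-\hat u_i)k(\mathbf x_i,\mathbf x)+\bar b
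$$

*gives an $\hat\varepsilon$-tube about the reduced hull in feature space, where*

$$
\bar b=\frac{(\hat{\mathbf u}-\hat{\mathbf v})'\mathbf K(\hat{\mathbf u}+\hat{\mathbf v})}{2\hat\delta}+\frac{(\hat{\mathbf u}+\hat{\mathbf v})'\mathbf y}{2},
\qquad
\hat\varepsilon=\frac{(\hat{\mathbf v}-\hat{\mathbf u})'\mathbf y}{2}-\frac{(\hat{\mathbf u}-\hat{\mathbf v})'\mathbf K(\hat{\mathbf u}-\hat{\mathbf v})}{2\hat\delta}<\varepsilon .
$$

**Proof.** In Theorem 1 we have $\hat{\mathbf w}=\sum_i(\hat u_i-\hat v_i)\Phi(\mathbf x_i)$, $\bar b=\mathbf a'(\mathbf p+\mathbf q)/(2\hat\delta)$ and $\hat\varepsilon=\mathbf a'(\mathbf q-\mathbf p)/(2\hat\delta)$. Expand the inner products. □

## 6. Characterizing the tube

The identities (5) hold for any $\mathbf p$ and $\mathbf q$, optimal or not. The proof can therefore be reversed.

**Proposition 5** (The tube certifies optimality). *Let $\mathbf p,\mathbf q\in\mathscr S$ be any pair for which (3) gives $\hat\delta>0$. Then $\mathbf p$ and $\mathbf q$ lie on the lower and upper edges of the tube (4). The tube contains $\mathscr S$ if and only if $(\mathbf p,\mathbf q)$ solves (2).*

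**Proof.** By (5), $g=-\gamma$ at $\mathbf p$ and $g=\gamma$ at $\mathbf q$. Since $\gamma=\hat\delta\hat\varepsilon$, the first claim follows. Optimality implies containment by Theorem 1.

Conversely, containment makes both quantities (5) nonnegative on $\mathscr S$. Passing to another pair $\mathbf p_1,\mathbf q_1\in\mathscr S$ adds $\mathbf s=(\mathbf p_1-\mathbf p)+(\mathbf q-\mathbf q_1)$ to $\mathbf a$. Then $\mathbf a'\mathbf s\ge0$, so $\|\mathbf a+\mathbf s\|\ge\|\mathbf a\|$. □

In particular, $\hat\varepsilon$ cannot be decreased in Theorem 1.

Next we count the training points outside the tube. The following analogue of the $\nu$-property of Schölkopf et al. [9] is obtained in [5] from complementarity and a comparison of two pairs of thresholds. Bern and Eppstein [3] observed, for classification, that direct reasoning about reduced hulls can replace the KKT conditions. Here one average suffices.

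**Corollary 6** (Number of errors; cf. [5, Proposition 7(1)]). *In Theorem 1, let $\mathscr S$ be the reduced hull (1) with $D=1/(\ell\nu)$. Then fewer than $\ell\nu$ training points lie strictly above the $\hat\varepsilon$-tube, and fewer than $\ell\nu$ lie strictly below it.*

**Proof.** If $N\ge\ell\nu$ points lay strictly above the tube, so would their centroid. But the centroid has weights $1/N\le D$ and so belongs to $\mathscr S$, contradicting (4). The same argument applies below the tube. □

## 7. Discussion

The two edges of the RH-SVR tube are the first-order optimality conditions for its two nearest points. Written about the midpoint of those points, the conditions form the single inequality $|g|\le\gamma$, from which the whole theorem is read off. The earlier proof rests on the same first-order principle, but reaches it through the projection lemma and the separation of the shifted hulls. Those layers can be removed, together with the separate arguments for the sign of $\hat\delta$ and for kernels. By Proposition 5, what remains is equivalent to the conclusion itself. Only convexity is used, so the theorem also applies when each observation has its own weight bound, or when the weights satisfy any other convex constraints under which (2) has a solution with $\mathbf a\ne\mathbf 0$.
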